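# How Much Storage Does a Forecast Replace? Exact Single-bus Sizing under Constant Uncertainty Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-stage models of grid operation reveal net-demand only as it occurs, while two-stage models reveal all of it at once. We study the storage needed in between, when net-demand is known exactly $L$ time units ahead. The setting is a single bus in continuous time, with lossless storage, no curtailment, and net-demand that moves at rate at most $\Delta$ in a fixed band of width $G$. For one generator with ramp limit $R<\Delta$, we find the minimum energy capacity and the minimum power rating in closed form for every $L$. Look-ahead can halve the capacity, and it does so once $L$ reaches $(G/R-G/\Delta)/2$. The power rating stops falling earlier, at $G(1-\sqrt{R/\Delta})$. The two minima are attained together up to that earlier threshold and under perfect foresight, but not strictly between the two thresholds. For a fleet of generators and a non-binding power rating, we give a closed-form sufficient capacity, which is also necessary when the generators' ranges add up to $G$. For every fleet that covers the band, the two-stage capacity is exactly half of the multi-stage capacity, and a finite look-ahead attains it.**

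## I. Introduction

When renewable output changes faster than generators can ramp, storage must cover the difference. The amount needed depends on what the operator knows. Two-stage robust models let the dispatch depend on the whole future, and can therefore procure too little [1], [2]. Multi-stage models let it depend only on the past [1]–[4]. An operator with a short-term forecast is in neither position.

Zou, Lin, Aliprantis and Chen [4] solved the multi-stage sizing problem for one generator and one storage unit. Suppose that net-demand stays in a constant band of width $G$ and changes at rate at most $\Delta$, and that the generator has ramp limit $R<\Delta$. Over long horizons, the necessary and sufficient energy capacity and power rating are

$$Q_0=\frac{G^2}{2}\Big(\frac1R-\frac1\Delta\Big),\qquad \Phi_0=G\,\frac{\Delta-R}{\Delta}. \tag{1}$$

Both values come from one ramp that arrives without warning. This suggests a question: how much of (1) is due to the lack of warning, and how long a warning removes that part?

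Earlier work addresses related questions. Worst-fluctuation formulas are used to size storage for photovoltaic ramp control [5]. The effect of forecasts on storage needs has been evaluated on measured data [6], [7], and causal controllers have been compared numerically with a clairvoyant benchmark [8]. Li et al. [9] define a price of causality for resource procurement, which compares no look-ahead with complete look-ahead. Forecast horizons have been characterized for price-driven storage scheduling [10]. We know of no exact worst-case sizing rule for the model of [4] with a finite positive look-ahead.

We give such a rule. Section II adds look-ahead to the model. Section III determines both minimum ratings for a generator-storage pair. The lower bounds use repeated ramps, because a single ramp is no longer the worst case. The upper bounds use one causal rule, independent of the look-ahead, whose output is advanced in time. Section IV extends the energy formula to generator fleets, and Section V gives numerical examples. Complete proofs are in the appendices.

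## II. System Model

We use the single-bus model of [4] with constant demand bounds and an unbounded horizon. Time is continuous, which is the setting in which the triangle areas behind (1) are exact. We write $y_+=\max\{y,0\}$.

### A. Demand Side

The uncertainty set $\mathcal D$ consists of all $\Delta$-Lipschitz functions $D:[0,\infty)\to[0,G]$. Renewable supply cannot be curtailed. We set $D(t)=D(0)$ for $t<0$, and write $F(t)=\int_0^tD$.

### B. Supply Side

The output $P_g(t)$ of generator $g$ is $R_g$-Lipschitz and lies in $[P_g^{\min},P_g^{\max}]$. Its range is $C_g=P_g^{\max}-P_g^{\min}$. Both $R_g$ and $C_g$ are positive and finite. We assume that the generators cover the band:

$$\sum_gP_g^{\min}\le0,\qquad \sum_gP_g^{\max}\ge G.$$

Let $P=\sum_gP_g$. One lossless storage unit balances the system, so for all $t\ge0$ we require

$$Q(t)=Q(0)+\int_0^t(P-D)\in[0,Q^{\max}],\qquad |P(t)-D(t)|\le\overline\Phi. \tag{2}$$

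### C. Objectives of Decisions with Look-ahead

**Definition 1** (Look-ahead). A dispatch algorithm maps each $D\in\mathcal D$ to trajectories $P_g$ and $Q$. It has *look-ahead* $L\in[0,\infty]$ if their values at each time $t$ depend only on $D$ up to time $t+L$. It is *causal* if $L=0$.

**Definition 2** (Safety). The ratings $(Q^{\max},\overline\Phi)$ are *$L$-safe* if some algorithm with look-ahead $L$ satisfies the generator constraints and (2) for every $D\in\mathcal D$.

The algorithm chooses its initial state, as in the non-emptiness test for safe dispatch sets in [4]. The cases $L=0$ and $L=\infty$ are the multi-stage and two-stage models.

## III. Single Bus with One Generator-storage Pair

Consider one generator with ramp limit $R<\Delta$ and any range that covers the band. The demand can cross the band in time $\tau=G/\Delta$, and the generator in time $\kappa=G/R$. Set

$$\delta=\kappa-\tau,\qquad p=\sqrt{R/\Delta},\qquad L_Q=\frac{\tau+\kappa}{2}-\tau,\qquad L_\Phi=\sqrt{\tau\kappa}-\tau .$$

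Then $0<L_\Phi<L_Q=\delta/2$. We will show that the minimum ratings are

$$Q^*(L)=\frac{Q_0}{2}\Big[1+\Big(1-\frac{L}{L_Q}\Big)_+^2\Big],\qquad \Phi^*(L)=\Phi_0-R\min\{L,L_\Phi\}. \tag{3}$$

Note that $\Phi^*(\infty)=G(1-p)$.

### A. Necessary Conditions

A generator that starts early charges the storage before an up-ramp and discharges it before a down-ramp. The latter discharge adds to the one that ended the preceding up-ramp. The next lemma shows that spare generator range cannot undo this effect.

**Lemma 3** (Repeated Ramps). *Let $0\le\ell\le L_Q$ and $t_0\ge0$. Suppose that $D$ begins a full-speed crossing of the band at each time $t_0+\ell+j\kappa$, $j\ge0$, upward for even $j$ and downward for odd $j$. Then every feasible dispatch satisfies*

$$Q^{\max}\ge Q^*(\ell)-\kappa\Big(1-\frac{\ell}{L_Q}\Big)\big(P(t_0+s)-Rs\big),\qquad 0\le s\le\ell. \tag{4}$$

**Theorem 4** (Lower Bounds). *If $(Q^{\max},\overline\Phi)$ is $L$-safe, then $Q^{\max}\ge Q^*(L)$ and $\overline\Phi\ge\Phi^*(L)$.*

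The energy bound starts the repeated ramps when the generator is unprepared. The power bound uses one ramp when $L\le L_\Phi$, and a train of spikes otherwise. See Appendix A.

### B. Sufficient Conditions

The leaf-region of [4] keeps cumulative generation close to cumulative demand at the same instant. Our main step is to keep it close to cumulative demand at a whole interval of earlier instants.

**Theorem 5** (One Rule for All Lags). *There is a causal map from $D\in\mathcal D$ to an $R$-Lipschitz function $P$ with values in $[0,G]$ and a primitive $H$ of $P$ such that, for all $t\ge0$ and $\ell\in[0,\delta]$,*

$$G\Big(\ell-\frac{\ell^2}{2\delta}\Big)\le H(t)-F(t-\ell)\le G\Big(\frac\delta2+\frac{\ell^2}{2\delta}\Big), \tag{5}$$

$$|P(t)-D(t-L_\Phi)|\le G(1-p). \tag{6}$$

*Sketch of Proof.* A down-alarm is raised when an upper bound in (5) or (6) can be protected only by ramping down at full speed. An up-alarm is defined symmetrically. The two alarms never occur together, so the generator can always obey the latest one. See Appendix B. □

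For $\ell\le L_Q$, the interval in (5) has length $Q^*(\ell)$. Advancing $P$ by $\ell$ therefore leads to our main result.

**Theorem 6** (Minimum Ratings). *Consider one generator with $R<\Delta$, and let $L\in[0,\infty]$.*

1. *For $0\le\ell\le\min\{L,L_Q\}$, the ratings $\big(Q^*(\ell),\ G(1-p)+R|\ell-L_\Phi|\big)$ are $L$-safe.*
2. *Among $L$-safe ratings, the least $Q^{\max}$ is $Q^*(L)$ and the least $\overline\Phi$ is $\Phi^*(L)$.*
3. *If $L\le L_\Phi$ or $L=\infty$, then $(Q^{\max},\overline\Phi)$ is $L$-safe if and only if $Q^{\max}\ge Q^*(L)$ and $\overline\Phi\ge\Phi^*(L)$.*
4. *If $L_\Phi<L<L_Q$, then $(Q^*(L),\Phi^*(L))$ is not $L$-safe.*

Part 4 is caused by false alarms. With minimum energy, the generator must respond as soon as a rise appears in the forecast. If the rise is only a spike, it has responded too early to cover the peak efficiently. The proof is in Appendix C.

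### C. Discussion & Comparison with Prior Work

At $L=0$, Theorem 6 recovers (1). The two-stage model understates the multi-stage capacity by a factor of exactly $2$, and the power rating by a factor of exactly $1+\sqrt{R/\Delta}$. The look-ahead that closes the energy gap can be much shorter than the ramp itself, since $L_Q/\tau=(\Delta/R-1)/2$.

Simply shifting the worst-case ramp of [4] by $L\le\delta$ would suggest the capacity $Q_0(1-L/\delta)^2$. This is too small whenever $L>0$. At $L=L_Q$ it is half of the true requirement.

Two special cases are classical. The perfect-foresight energy $Q_0/2$ agrees with Korneichuk's results on approximating one class of periodic functions by another [11]. In the limit $\Delta\to\infty$, a moving average of length $\kappa$ satisfies (5). For finite $\Delta$, (5) places $H$ between two quadratic envelopes of $F$. This resembles Lasry–Lions regularization and Ilmanen's insertion lemma [12], but those constructions do not impose causality.

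## IV. The Multi-generator Scenario

For a fleet, define the fastest demand ramp and the fastest fleet ramp by

$$d(t)=\min\{\Delta t,G\},\qquad r(t)=\sum_g\min\{R_gt,C_g\}.$$

Such curves are also used in ramp-adequacy screening [13]. The shortfall that remains after a head start of $\ell$ is

$$S(\ell)=\int_0^\infty\big(d(t)-r(t+\ell)\big)_+dt.$$

Let $b$ be the first time at which $r(b)=G$. Then $S(\ell)=0$ exactly when $\ell\ge b-\tau$.

**Theorem 7** (Fleets). *Consider any fleet that covers the band, and let $\overline\Phi\ge G$. The capacity*

$$Q^{\max}=\tfrac12\big[S(0)+S(2L)\big] \tag{7}$$

*is $L$-safe. It is the minimum $L$-safe capacity in each of the following cases: (a) $\sum_gC_g=G$; (b) $L=0$; (c) $L\ge(b-\tau)/2$.*

Case (a) is the situation in which the reserved range equals the width of the band. Cases (b) and (c) show that the factor of $2$ holds for every fleet. For one generator, (7) equals $Q^*(L)$.

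The algorithm splits the demand causally and then shifts each generator's share by its own lead time. Slow generators run ahead, and fast ones may run behind. Let $W(k)$ be the set of $1$-Lipschitz functions $\mathbb R\to[0,k]$ that are constant on $(-\infty,0]$.

**Lemma 8** (Splitting with Leads). *Let $K\ge0$ be a finitely supported random variable with mean $\tau$. Let $\lambda$ be nondecreasing and $\frac12$-Lipschitz, with $\mathbb E\lambda(K)=0$. Each $x\in W(\tau)$ can be mapped causally to signals $x_k\in W(k)$, one for each value $k$ of $K$, such that*

$$\mathbb E\,x_K\big(t+\lambda(K)\big)-x(t)=q'(t),\qquad 0\le q\le\tfrac12\big[\operatorname{Var}\lambda(K)+\operatorname{Var}(K-\lambda(K))\big].$$

*Here $q(t)$ depends only on $x$ up to time $t+\max_k\lambda(k)$.*

The expectation is only a weighted sum over generators, so the dispatch is deterministic. The proof composes hysteresis relays along a random walk, in the manner of Dubins' Skorokhod embedding [14]. See Appendices D and E.

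## V. Numerical Examples

Take $G=900$ MW, $\Delta=45$ MW/min and $R=20$ MW/min. Then $L_\Phi=10$ min and $L_Q=12.5$ min. Table I evaluates (3).

**Table I. Minimum ratings for one pair**

| $L$ (min) | 0 | 5 | 10 | $\infty$ |
|---|---|---|---|---|
| Energy (MWh) | 187.5 | 127.5 | 97.5 | 93.75 |
| Power (MW) | 500 | 400 | 300 | 300 |

In each column the two minima are attained together. With $L=12.5$ min, 93.75 MWh and 350 MW suffice.

Now let two generators serve the same demand, with $(C_g,R_g)=(300,30)$ and $(600,15)$. Theorem 7 gives 75 MWh at $L=0$ and 37.5 MWh for $L\ge10$ min. In the latter case the slow generator leads by 10 min and the fast one lags by 5 min. Sending fixed fractions of demand to separate generator-storage pairs, as in [4], requires 100 MWh and 50 MWh, respectively.

## VI. Conclusion

For a generator-storage pair under constant uncertainty bounds, we have found the minimum energy capacity and the minimum power rating at every look-ahead. The energy formula extends exactly to fleets whose total range equals the band width.

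Two questions remain open within this model. One is the full energy-power frontier of the pair for $L_\Phi<L<\infty$. The other is whether (7) can be lowered at intermediate $L$ when a fleet has spare range. We have not treated time-varying bounds, forecast errors or transmission limits.

## Appendix A: Proofs of Lemma 3 and Theorem 4

In Appendices A–C we normalize $G=1$. Thus $R=1/\kappa$, $\Delta=1/\tau$, $\kappa p^2=\tau$ and $\kappa p=\tau+L_\Phi$.

### A. Proof of Lemma 3

Shift time so that $t_0=0$, and put $\theta=\ell/\delta\le\frac12$. Let $P^\circ$ be the triangular wave that equals $0$ at even multiples of $\kappa$ and $1$ at odd multiples. It meets $D$ at the times $c_j=(j+\theta)\kappa$. The region between the two curves on $[c_j,c_{j+1}]$ consists of two triangles, and

$$(-1)^j\int_{c_j}^{c_{j+1}}(D-P^\circ)=\frac\delta2\big[(1-\theta)^2+\theta^2\big]=Q^*(\ell).$$

Let $\xi=P-P^\circ$ and $z_j=(-1)^j\xi(c_j)$. Since $P^\circ$ moves at the ramp limit, $(-1)^j\xi$ is nonincreasing on $[j\kappa,(j+1)\kappa]$. Hence $(-1)^j\xi\le z_j$ on $[c_j,(j+1)\kappa]$, and $(-1)^j\xi\le-z_{j+1}$ on $[(j+1)\kappa,c_{j+1}]$. Therefore

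$$Q^{\max}\ge(-1)^j\int_{c_j}^{c_{j+1}}(D-P)\ge Q^*(\ell)-\kappa\big[(1-\theta)z_j-\theta z_{j+1}\big].$$

Average these inequalities over $0\le j<n$ with weights proportional to $(\theta/(1-\theta))^j$. The bracketed terms telescope, and the $z_j$ are bounded. Letting $n\to\infty$ gives $Q^{\max}\ge Q^*(\ell)-\kappa(1-2\theta)z_0$, including when $\theta=\frac12$. Finally, $s\le\ell\le c_0$ implies $z_0\le\xi(s)=P(s)-Rs$. □

### B. Proof of Theorem 4

Let $L<\infty$ and $\epsilon>0$. On the trajectory $D\equiv0$ there is a time $t_0$ with $P(t_0)\le\epsilon$, since otherwise the storage overflows. Changing $D$ after $t_0+L$ does not change $P(t_0)$.

If $L\le L_Q$, apply (4) with $\ell=L$ and $s=0$, and let $\epsilon\to0$. For $L>L_Q$, including $L=\infty$, apply (4) with $\ell=L_Q$, where the last term vanishes. This proves the energy bound.

If $D$ rises at full speed from time $t_0+L$, then at time $t_0+L+\tau$ we obtain $\overline\Phi\ge1-\epsilon-(L+\tau)/\kappa$. Hence $\overline\Phi\ge\Phi_0-RL$.

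Call a full-speed rise from $0$ to $1$, followed at once by a full-speed return, a *spike*. It has duration $2\tau$ and area $\tau$. Repeat spikes with period $2\kappa p$, so that the mean demand is $p/2$. At each peak $P\ge1-\overline\Phi$, so the mean of $P$ between peaks is at least $1-\overline\Phi-p/2$. Bounded storage forces $\overline\Phi\ge1-p$, for every $L$. □

## Appendix B: Proof of Theorem 5

The *reflection* $(D,P,F,H)\mapsto(1-D,\ 1-P,\ t-F,\ t-H+\delta/2)$ exchanges the upper and lower bounds in (5) and (6). We also use the following fact. If $X\ge0$ is $(1/\tau)$-Lipschitz, then $|(X^2)'|\le2X/\tau$, so

$$\int_{t_1}^{t_2}X\ge\frac\tau2\big|X(t_1)^2-X(t_2)^2\big|,\qquad t_1\le t_2. \tag{8}$$

### A. The Alarms

At time $t$, let $\underline D_t(u)$ equal $D(u)$ for $u\le t$, and $(D(t)-(u-t)/\tau)_+$ for $u>t$. Let $\underline F_t(u)=\int_0^u\underline D_t$. Both are nondecreasing in $t\ge0$. Let $\overline D_t$ and $\overline F_t$ denote the highest continuation and its integral. For all real $s$ and $\ell$, define

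$$J_t(s,\ell)=H(t)+P(t)(s-t)-\frac{(s-t)^2}{2\kappa}-\underline F_t(s-\ell)-\frac{\ell^2}{2\delta}-\frac\delta2,$$

$$E^\downarrow(t)=\max_{s,\ell\in\mathbb R}J_t(s,\ell),\qquad M^\downarrow(t)=\max_{s\ge t}\Big[P(t)-\frac{s-t}\kappa-\underline D_t(s-L_\Phi)\Big]-(1-p).$$

The function $J_t$ is $C^1$ and tends to $-\infty$. At a maximizer, the first-order conditions give a *level* $\alpha\in[0,1]$ with

$$P(t)-\frac{s-t}{\kappa}=\underline D_t(s-\ell)=\frac\ell\delta=\alpha. \tag{9}$$

Fix $\eta>0$. The *down-alarm* is on if either of the following holds:

- $M^\downarrow\ge\eta$.
- $E^\downarrow\ge\eta$ and some maximizer has $s\ge t$, that is, $\alpha\le P(t)$.

Define $E^\uparrow$, $M^\uparrow$ and the *up-alarm* by reflection.

**Lemma 9.** *For any demand history, any $H(t)$ and any $P(t)\in[0,1]$, the two alarms are not both on.*

*Proof.* Translate so that $t=0$ and $F(0)=0$, and drop the subscript $t$. Write $P=P(0)$, $H=H(0)$ and $u(c)=\kappa P-(\kappa+\delta)c$. Then

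$$\gamma(c):=J\big(\kappa(P-c),\delta c\big)=H+\frac\kappa2P^2-\frac{\kappa+\delta}2c^2-\underline F(u(c))-\frac\delta2. \tag{10}$$

A maximizer of level $\alpha$ has $E^\downarrow=\gamma(\alpha)$ and $\underline D(u)=\alpha$, where $u=u(\alpha)$.

If $M^\uparrow>0$, there is $w\ge-L_\Phi$ for which $h=\overline D(w)$ exceeds $P+(w+L_\Phi)/\kappa+1-p$. Equivalently,

$$\kappa P+w+\delta<\kappa h. \tag{11}$$

Up to reflection, there are three possible conflicts.

*1) Energy against energy.* Take maximizers of levels $\alpha\le P\le\beta$, where $1-\beta$ is the level in the reflected system. Put $v=\kappa(1-P)-(\kappa+\delta)(1-\beta)$, so that $\overline D(v)=\beta$. Adding (10) to its reflection gives

$$E^\downarrow+E^\uparrow=\overline F(v)-\underline F(u)+\kappa P^2-\frac{\kappa+\delta}2(\alpha^2+\beta^2).$$

It suffices to show that this sum is at most $0$.

If $v\le\min\{u,0\}$, then $\overline F(v)=\underline F(v)$ and $\underline D(v)=\beta$. Applying (8) on $[v,u]$ bounds the sum by $\kappa(P^2-\beta^2)-\delta\alpha^2\le0$. The case $u\le\min\{v,0\}$ follows by reflection.

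Otherwise $u,v>0$. With $x=D(0)$, (8) gives

$$\underline F(u)\ge\frac\tau2(x^2-\alpha^2),\qquad \overline F(v)\le v-\frac\tau2\big[(1-x)^2-(1-\beta)^2\big].$$

Substituting,

$$E^\downarrow+E^\uparrow\le\tau x(1-x)-\kappa P(1-P)-\delta\big[\alpha^2+(1-\beta)^2\big].$$

From $u\ge\tau(x-\alpha)$ we get $\kappa P\ge\tau x$. By reflection, $\kappa(1-P)\ge\tau(1-x)$. Using the first inequality if $P\le x$, and the second otherwise, yields $\kappa P(1-P)\ge\tau x(1-x)$. The sum is again at most $0$.

*2) Power against energy.* Suppose that (11) holds and that a maximizer has level $\alpha\le P$. Put

$$w_0=\min\{w,0\},\qquad x=h-\frac{w-w_0}\tau,\qquad m=\tau h-w=\tau x-w_0 .$$

Then (11) reads $\kappa P<m-\delta(1-h)$. Also $D(w_0)\ge x$, so $D(y)\ge(y+m)/\tau$ for all $y\le w_0$.

If $u\le w_0$, this gives $m\le\tau\alpha-u=2\kappa\alpha-\kappa P\le\kappa P$, a contradiction. Hence $u>w_0$.

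Let $c=(\kappa P+m)/(2\kappa)>0$. We claim that $c<px$. If $w\ge0$, then $c<m/\kappa=p^2x$. If $w<0$, then $x=h$ and $m\le\kappa p-\tau(1-h)$, so

$$c<\frac{2m-\delta(1-h)}{2\kappa}\le p-\frac{1+p^2}2(1-h)\le ph.$$

Now $u(c)=\tau c-m\le w_0$. The linear bound on $D$ gives $\int_{u(c)}^{w_0}D\ge\frac\tau2(x^2-c^2)$, and (8) gives $\int_{w_0}^u\underline D\ge\frac\tau2(x^2-\alpha^2)$. By (10),

$$\gamma(c)-\gamma(\alpha)\ge\tau x^2-\kappa c^2+\delta\alpha^2>0.$$

This contradicts maximality.

*3) Power against power.* Suppose that (11) and its reflection both hold, the latter at $w'\ge-L_\Phi$ with $h'=\underline D(w')$. Their sum is $w+w'+2\delta<\kappa(h-h')$. Comparing $h$ and $h'$ with $D(-L_\Phi)$ gives $\tau(h-h')\le w+w'+2L_\Phi$. Thus $2\delta<2L_\Phi+\delta(h-h')\le2\delta$, a contradiction. □

### B. The Algorithm

With $x=D(0)$, start from $P(0)=x$ and $H(0)=\frac\delta2(1-x)$. A maximizer of $J_0$ has level $\alpha\le x$. By (10), its value is $-\frac\delta2x(1-x)$ if $\alpha=x$, and $-\frac\delta2x(1-x)-\delta\alpha^2$ if $\alpha<x$. Hence $E^\downarrow(0)\le0$.

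The bracket defining $M^\downarrow(0)$ is at most $\min\{1,(s-L_\Phi)_+/\tau\}-s/\kappa\le1-p$, so $M^\downarrow(0)\le0$. The initialization commutes with reflection, so the same bounds hold for $E^\uparrow(0)$ and $M^\uparrow(0)$.

Ramp down at full speed, resting if $P$ reaches $0$, until the up-alarm is on. Then ramp up at full speed, resting if $P$ reaches $1$, until the down-alarm is on. Repeat. This rule is causal.

By (9), maximizers satisfy $|s-t|\le\kappa$ and $0\le\ell\le\delta$. By continuity, each alarm is therefore on during a closed set of times. Switching times cannot accumulate, because both alarms would be on at the limit time, contrary to Lemma 9.

The function $E^\downarrow$ is locally Lipschitz. Compare $J_t$ with $J_{t-\epsilon}$ at a maximizer $(s,\ell)$ of $J_t$, and use the monotonicity of $\underline F_t$. For almost every $t$, this gives

$$(E^\downarrow)'(t)\le\big(P'(t)+1/\kappa\big)(s-t).$$

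If $s\le t$, the right side is nonpositive. If $s>t$ and $E^\downarrow>\eta$, then $P>0$ by (9) and the down-alarm is on, so the right side is zero. Hence $E^\downarrow\le\eta$ at all times.

On an interval where $M^\downarrow>\eta$, we likewise have $P>0$ and $P'=-1/\kappa$, so $M^\downarrow$ is nonincreasing there. Hence $M^\downarrow\le\eta$. Taking $s=t$ in both definitions, and reflecting, proves (5) and (6) up to an additive $\eta$.

Finally, let $\eta\to0$. For each $D$, the outputs lie in a set that is compact under locally uniform convergence, by the Arzelà–Ascoli theorem. By Tychonoff's theorem, the maps have a cluster point. Causality requires the outputs for certain pairs of inputs to agree on an interval, which is a closed condition. The cluster point is therefore causal and satisfies (5) and (6). □

## Appendix C: Proof of Theorem 6

### A. Finite Look-ahead

Take $(P,H)$ from Theorem 5. At time $t$, dispatch the generator at $P(t+\ell)$ and set

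$$Q(t)=H(t+\ell)-F(t)-\ell+\frac{\ell^2}{2\delta}.$$

This algorithm has look-ahead $\ell$. By (5), $0\le Q\le Q^*(\ell)$. By (6) and the ramp limit, $|P(t+\ell)-D(t)|\le1-p+R|\ell-L_\Phi|$. This proves Part 1.

Choosing $\ell=\min\{L,L_Q\}$ or $\ell=\min\{L,L_\Phi\}$, and using Theorem 4, proves Part 2 and the case $L\le L_\Phi$ of Part 3.

### B. Perfect Foresight

Let $P$ minimize $\int_0^T(P-D)^2$ over all $R$-Lipschitz functions. Clipping shows that $0\le P\le1$. Put $\Lambda(t)=\int_0^t(P-D)$. Optimality under constant shifts gives $\Lambda(T)=0$. After integration by parts, the first-order condition says that $P'$ maximizes $\int\Lambda P'$. Thus $P'=R\operatorname{sign}\Lambda$ wherever $\Lambda\ne0$.

Suppose that $\Lambda$ has a positive maximum at $t$, so that $P(t)=D(t)=y$. Between the neighbouring zeros of $\Lambda$, the generator rises at rate $R$. The preceding zero is within $\kappa y$ of $t$, so

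$$\Lambda(t)\le\int_0^{\kappa y}\big[(y-s/\kappa)-(y-s/\tau)_+\big]ds=\frac\delta2y^2.$$

The following zero similarly gives $\Lambda(t)\le\frac\delta2(1-y)^2$. Hence $\Lambda\le\delta/8$, and by reflection $\Lambda\ge-\delta/8$. The capacity $\delta/4=Q^*(\infty)$ suffices.

Now suppose that $h=D(t)>P(t)=y$ for some $t\in(0,T)$. Move from $t$ to the nearest other zero of $\Lambda$, backward if $\Lambda(t)\ge0$ and forward otherwise. In that direction $P$ falls at rate $R$, and the integral of $P-D$ over the interval is nonnegative. Hence

$$\int_0^\sigma\big[(y-s/\kappa)-(h-s/\tau)_+\big]ds\ge0\quad\text{for some }0<\sigma\le\kappa y.$$

On $[0,\kappa y]$ this integrand starts negative, and once nonnegative it stays so. It follows that $\tau h\le\kappa y$ and that the integral up to $\kappa y$ is nonnegative. This says $\kappa y^2\ge\tau h^2$, so $h-y\le(1-p)h\le1-p$. Reflection bounds $P-D$. Letting $T\to\infty$ along a subsequence completes Part 3.

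### C. Proof of Part 4

Suppose that $(Q^*(L),1-p)$ is $L$-safe, with $L_\Phi<L<L_Q$. Assume that $D$ rises from $0$ at full speed on $[t_0+L,t_0+L+s]$, where $0\le s\le\min\{\tau,L\}$. At time $t_0+s$, the algorithm cannot exclude the trajectory of Lemma 3. Thus (4) forces

$$P(t_0+s)\ge s/\kappa. \tag{12}$$

Let $\sigma=L-L_\Phi>0$ and $t_j=j(2\kappa p+\sigma)$. Start a spike at each time $t_j+L$, with $D=0$ between spikes. For $0\le s\le\sigma$,

$$P(t_j+s)\ge(\tau-|s-\tau|)_+/\kappa .$$

This follows from (12) for $s\le\tau$, and then from the ramp limit for $s\le2\tau$. For $s>2\tau$ we have $D(t_j+s+L)=0$, so it follows from (12) with a rise of length zero.

The spike peaks at the midpoint of $[t_j+\sigma,t_{j+1}]$, where $P\ge p$. The integral of $P$ over that interval is at least $\kappa p^2=\tau$. In every period, generation therefore exceeds the spike's area by a fixed positive amount, and the storage overflows. □

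## Appendix D: Proof of Lemma 8

### A. One Relay

Fix $\theta\in[0,\frac12]$. A *lattice path of order $n$* is an element of $W(n)$ that is integer-valued at integer times and affine between them.

Given such a path $x$ with $n\ge1$, set $\rho(j)=1$ if $x(j)=n$, $\rho(j)=0$ if $x(j)=0$, and $\rho(j)=\rho(j-1)$ otherwise. For $j\le0$, use $\rho(j)=\mathbf 1\{x(0)=n\}$. Interpolate $\rho$ linearly, and define

$$x^-(t)=x(t)-\rho(t),\qquad x^+(t)=x(t)+\rho(t-1).$$

If $\rho$ rises on $[j-1,j]$, then $x$ rises there and cannot rise on $[j,j+1]$. The same holds with "falls" in place of "rises". Hence $x^\pm$ is a lattice path of order $n\pm1$. Its value at $j$ uses $x$ only up to $j$.

With $X'=x$, the function $\frac12[x^+(t+\theta)+x^-(t-\theta)]-x(t)$ is the derivative of

$$\frac12\Big[X(t+\theta)+X(t-\theta)-2X(t)-\int_{t+\theta-1}^{t-\theta}\rho+(1-\theta)^2\Big]. \tag{13}$$

The second difference of $X$ lies in $[-\theta^2,\theta^2]$, and the integral lies in $[0,1-2\theta]$. Thus (13) lies in $[0,c_\theta]$, where $c_\theta=\frac12[\theta^2+(1-\theta)^2]$.

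### B. Two Values

Let $K$ take two values $k_1<\tau<k_2$. On these values, $\lambda(k)=\theta(k-\tau)$ for some $\theta\in[0,\frac12]$.

First suppose that $k_1,\tau,k_2$ are integers and that $x$ is a lattice path. Repeatedly replace the current path by its $+$ or $-$ version, each with probability $\frac12$. The order $n_i$ after $i$ steps is a simple random walk. Stop at the first step $N$ at which it reaches $\{k_1,k_2\}$. Then $n_N$ has the law of $K$, and $\mathbb EN=\operatorname{Var}K$.

Let $x_k$ be the mean of the final path given $n_N=k$. It lies in $W(k)$ by convexity. Let $q_i$ be the function (13) for the $i$th path, and set

$$q(t)=\mathbb E\sum_{i<N}q_i\big(t+\theta(n_i-\tau)\big).$$

Telescoping gives the required derivative, and $0\le q\le c_\theta\operatorname{Var}K$. No time later than $t+\theta(k_2-\tau)$ appears in $q(t)$.

In general, use a lattice of mesh $\epsilon$ in both time and value, with $\tau/\epsilon$ an integer. Round $k_1$ and $k_2$ toward $\tau$. Apply the construction to the lattice path whose value at $j\epsilon$ is

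$$\epsilon\big\lfloor x((j-1)\epsilon)/\epsilon+U\big\rfloor,$$

and average over $U$ uniform on $[0,1)$. The one-step delay makes the interpolated signals causal. The averaged input tends uniformly to $x$ as $\epsilon\to0$. All outputs, including $q$, are uniformly bounded and uniformly Lipschitz. A cluster point, taken as in Appendix B, proves the two-value case.

### C. Induction

If $K$ has one value, use the identity map. Otherwise, let $k_2$ be its largest value. Let $k_1$ and $\lambda_1$ be the means of $K$ and $\lambda(K)$ given $K<k_2$. The assumptions on $\lambda$ give

$$\theta:=\frac{\lambda(k_2)-\lambda_1}{k_2-k_1}\in[0,\tfrac12].$$

Since $\mathbb EK=\tau$ and $\mathbb E\lambda(K)=0$, we have $\lambda_1=\theta(k_1-\tau)$ and $\lambda(k_2)=\theta(k_2-\tau)$.

Apply the two-value case to obtain signals in $W(k_1)$ and $W(k_2)$, with storage function $\tilde q$. Apply the induction hypothesis to the first signal, using the conditional law of $K$ and the leads $\lambda-\lambda_1$, to obtain $\hat q$. Then

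$$q(t)=\tilde q(t)+\Pr(K<k_2)\,\hat q(t+\lambda_1)$$

has the required derivative and look-ahead. Its bound follows from the law of total variance, applied to $\lambda(K)$ and to $K-\lambda(K)$. □

## Appendix E: Proof of Theorem 7

Let $\kappa_g=C_g/R_g$. The function $d(t)-r(t+\ell)$ is nonpositive at $0$, convex on $[0,\tau]$, and nonincreasing afterwards. In particular, if $S(0)>0$, then $\{d>r\}=(a,b)$ for some $0\le a<\tau<b$.

When $\sum_gC_g=G$, this function is nonnegative after $\tau$. Let $a_\ell$ be its last zero in $[0,\tau]$, which is nondecreasing in $\ell$. Integrating from $a_\ell$ gives

$$S(\ell)=\frac12\sum_gR_g(\kappa_g-a_\ell-\ell)_+^2-\frac\Delta2(\tau-a_\ell)^2. \tag{14}$$

### A. Sufficiency

We construct generator signals in ranges $[0,\hat C_g]$ with $\hat C_g\le C_g$ and $\sum_g\hat C_g=G$. Because the fleet covers the band, constant offsets summing to zero then place them within the physical limits. The total output lies in $[0,G]$, so $\overline\Phi\ge G$ is enough.

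If $S(0)=0$, then $r(\tau)\ge G$. Giving generator $g$ the fraction $\min\{R_g\tau,C_g\}/r(\tau)$ of the demand requires no storage.

Otherwise, derate the fleet. Reduce $R_g$ to $C_g/a$ if $\kappa_g<a$, and reduce $C_g$ to $R_gb$ if $\kappa_g>b$. This replaces $r$ by $\min\{d,r\}$. It leaves $S$ unchanged, since $d(t+\ell)\ge d(t)$. We may therefore assume that $\sum_gC_g=G$ and $r\le d$. In particular, $\sum_gR_g\le\Delta$.

Let $K=\kappa_g$ with probability $R_g/\Delta$, and let $K=0$ with the remaining probability. Then

$$r(t)=\Delta\,\mathbb E\min\{t,K\},\qquad \mathbb EK=\tau,\qquad S(0)=\frac\Delta2\operatorname{Var}K.$$

Choose $\lambda(k)=\min\{L,(k-a_{2L})/2\}$. We may take $L$ finite here, since $S(2L)=0$ for large $L$. The identity $r(a_{2L}+2L)=\Delta a_{2L}$ says that $\mathbb E\lambda(K)=0$.

Apply Lemma 8 to $x=D/\Delta$, and dispatch generator $g$ at $R_gx_{\kappa_g}(t+\lambda(\kappa_g))$. This algorithm has look-ahead $L$ and needs capacity at most

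$$\frac\Delta2\big[\operatorname{Var}\lambda(K)+\operatorname{Var}(K-\lambda(K))\big]=\frac\Delta4\big[\operatorname{Var}K+\operatorname{Var}(K-2\lambda(K))\big].$$

The variable $K-2\lambda(K)-a_{2L}=(K-a_{2L}-2L)_+$ has mean $\tau-a_{2L}$. By (14), its variance is $2S(2L)/\Delta$. The capacity is therefore (7).

### B. Necessity

We may assume that $S(0)>0$.

*Case (b).* Choose $t_0$ with $P(t_0)\le\epsilon$ as in Appendix A, and start a full-speed ramp there. Then $D(t_0+t)-P(t_0+t)\ge d(t)-r(t)-\epsilon$. Integrating over $(a,b)$ and letting $\epsilon\to0$ gives $Q^{\max}\ge S(0)$.

*Case (c).* Centre a full-speed crossing at each time $jb$, $j\ge1$, upward for even $j$ and downward for odd $j$. Write $\Phi=D-P$. For $a/2\le u\le b/2$,

$$(-1)^j\big[\Phi(jb+u)-\Phi(jb-u)\big]\ge d(2u)-r(2u).$$

Integrate over $u$ and sum over $j=1,\dots,n$. The left side becomes a signed sum of integrals of $\Phi$ over $n+1$ intervals. Hence $(n+1)Q^{\max}\ge nS(0)/2$ for every look-ahead. Let $n\to\infty$, and note that $S(2L)=0$ in this case.

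*Case (a).* By case (c), we may take $L<\infty$. Shift the outputs so that $P_g\in[0,C_g]$, and put $h=(a_{2L}-a_0)/2\ge0$.

Build the demand inductively. Hold it at one edge of the band. Since the storage is bounded, there are arbitrarily late times at which $P$ is within $\epsilon$ of that edge. Choose such a time $t_j\ge t_{j-1}+L+\tau+2\max_g\kappa_g$. Begin a full-speed crossing at $t_j+L$, and repeat at the other edge. These changes do not affect decisions up to $t_j$.

Let $c_j=t_j+L+h$. Let $R_gy_{g,j}$ be the distance of $P_g(c_j)$ from its limit on the side that the demand is leaving. Then $0\le y_{g,j}\le L+h+\epsilon/R_g$.

On $[c_j+a_0,c_{j+1}]$, measure the demand and each generator from the side reached by crossing $j$. The ramp limits force a triangle at each end of the interval, so

$$Q^{\max}\ge\sum_g\frac{R_g}2\Big[(\kappa_g-a_0-y_{g,j})_+^2+y_{g,j+1}^2\Big]-\frac\Delta2\Big[(\tau-a_0-h)^2+h^2\Big].$$

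For $0\le y\le Y$ and any real $z$,

$$y^2+(z-y)_+^2\ge\tfrac12\big[z_+^2+(z-2Y)_+^2\big].$$

Average the preceding bound over $j\le n$, apply this inequality with $z=\kappa_g-a_0$, and let $n\to\infty$ and $\epsilon\to0$. We obtain

$$Q^{\max}\ge\sum_g\frac{R_g}4\Big[(\kappa_g-a_0)_+^2+(\kappa_g-a_{2L}-2L)_+^2\Big]-\frac\Delta4\Big[(\tau-a_0)^2+(\tau-a_{2L})^2\Big].$$

By (14), the right side equals $\frac12[S(0)+S(2L)]$. □
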